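# A Fixed Point Theorem of Kirk Type and Iterative Algorithms for Metrically Quasimonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an operator $f$ in a Banach space *metrically quasimonotone* if $\|x-y\|\le\max\{\|x-y+tf(x)\|,\|x-y-tf(y)\|\}$ for all $x,y$ and $t>0$. In a Hilbert space this is ordinary quasimonotonicity, and in every Banach space it holds for $f=I-T$ with $T$ pseudocontractive. We prove that a continuous self-map $T$ of a weakly compact convex set with normal structure has a fixed point whenever $I-T$ is metrically quasimonotone. The same argument solves the associated variational inequality when the space is smooth and the set is also a sunny nonexpansive retract.

For such retracts, bounded or not, in uniformly convex and uniformly smooth spaces, we give an explicit algorithm that converges strongly to a dual solution fixed by a given pseudocontraction. It requires that both operators be continuous on the whole space, that such a point exist, and that all but finitely many feasible zeros of $f$ be dual solutions. For Lipschitz self-maps of bounded closed convex sets in $L^p$, $1<p<\infty$, with $I-T$ metrically quasimonotone, we also obtain a dimension-free residual rate.

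## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set, and $f:C\to X$ an operator. When $X$ is smooth, with normalized duality mapping $J$, consider the problem of finding $x\in C$ with

$$\langle f(x),J(y-x)\rangle\ge0,\qquad\forall y\in C,\tag{1}$$

and its dual problem

$$\langle f(y),J(y-x)\rangle\ge0,\qquad\forall y\in C.\tag{2}$$

Their solution sets are written $\mathrm{Sol}(C,f)$ and $\mathrm{Sol}^d(C,f)$. In a Hilbert space, (1) is the classical variational inequality. In Banach spaces it was studied for accretive $f$ by Aoyama, Iiduka and Takahashi [1]. For $f=I-T$ with $T:C\to C$, its solutions are the fixed points of $T$.

Two separate theories produce solutions. The first is metric. Browder [2], Göhde [3] and Kirk [4] found fixed points of nonexpansive maps, Kirk on all weakly compact convex sets with normal structure. A recent preprint [5] treats bounded closed convex sets in every reflexive space. These results pass to continuous pseudocontractions because such maps have nonexpansive resolvents [6, 7].

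The second theory concerns quasimonotone operators [8], whose definition involves only signs. Aussel and Hadjisavvas [9] proved existence for them by a Knaster–Kuratowski–Mazurkiewicz (KKM) argument. Their operators take values in $X^*$, so their theorem covers (1) when $X$ is a Hilbert space.

Algorithms for quasimonotone problems in Euclidean and Hilbert spaces were given by Ye and He [10] and by Liu and Yang [11]. The latter assume that

$$E:=\{x\in C:f(x)=0\}\setminus\mathrm{Sol}^d(C,f)\tag{3}$$

is finite. Wang, Liu and Yang [12] relaxed this to a separation property and obtained strong convergence under an extra condition on the iterates. Yin, Wu and Wen [13] combined an Ishikawa step for a pseudocontraction $T$ with a Tseng step for a quasimonotone $f$, aiming at a point of $\mathrm{Sol}^d(C,f)\cap\mathrm{Fix}(T)$. They study weak convergence in a Hilbert space, with Lipschitz operators, a weak closedness condition on $f$, and finite $E$.

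Their problem places the two classes side by side. This raises the question of whether one condition underlies both and remains effective without an inner product. We show that

$$\|x-y\|\le\max\big\{\|x-y+tf(x)\|,\ \|x-y-tf(y)\|\big\},\qquad\forall x,y,\ \forall t>0,\tag{4}$$

is such a condition. For $f=I-T$ in a smooth space, it says that no two points both move away from each other as each starts toward its image. The results are as follows.

(i) Kirk's theorem holds for every continuous $T$ such that $I-T$ satisfies (4). Moreover, (1) is solvable for continuous $f$ satisfying (4) if $X$ is smooth and $C$ is a weakly compact sunny nonexpansive retract with normal structure (Theorem 1).

(ii) If $X$ is uniformly convex and uniformly smooth and $C$ is a sunny nonexpansive retract, the common solution problem of [13] can be solved with strong convergence (Theorem 2). As in [13], the operators are defined on all of $X$, a common solution exists, and $E$ is finite. Continuity replaces the Lipschitz and weak closedness conditions.

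(iii) Let $T$ be a Lipschitz self-map of a bounded closed convex set in $L^p$, $1<p<\infty$, with $I-T$ satisfying (4). Then $O(N\log N)$ evaluations give a residual $O(N^{-1/\max\{2,p\}})$. No dual solution is assumed (Theorem 3).

To our knowledge, earlier results for (1) and for fixed points in non-Hilbert spaces do not cover this class. Neither classical method applies to it directly. The sets cut out by the inequalities (2) need not be convex, which obstructs the KKM argument. Resolvents, and even approximate fixed points, need not exist under (4), which obstructs the reduction to nonexpansive maps. We keep Kirk's minimal sets and Chebyshev radii, but use an infinitesimal notion of invariance related to the tangency conditions in [6]. The new step shows that on a minimal set the radius cannot increase in the direction of $-f$.

## 2. Preliminaries

We write $B(z,r)$ for a closed ball and $d(a,K)$ for the distance from $a$ to $K$. A bounded closed convex set has *normal structure* if every closed convex subset $K$ with more than one point contains a point $k$ with $\sup_{b\in K}\|k-b\|<\operatorname{diam}K$. In a uniformly convex space, bounded closed convex sets are weakly compact and have normal structure.

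An operator $f$ is *metrically quasimonotone* if (4) holds on its domain. It is *accretive* if

$$\|x-y\|\le\|x-y+t(f(x)-f(y))\|,\qquad\forall x,y,\ \forall t>0,\tag{5}$$

and $T$ is *pseudocontractive* if $I-T$ is accretive. Nonexpansive maps are pseudocontractive. The two vectors on the right of (4) have midpoint $x-y+\frac t2(f(x)-f(y))$, so accretive operators are metrically quasimonotone.

Say that $x$ *recedes from* $y$ if $\|x+tf(x)-y\|<\|x-y\|$ for some $t>0$. By convexity, the inequality then holds for all smaller $t>0$. Thus (4) means that no two points recede from each other. If $X$ is smooth, then $x$ recedes from $y$ exactly when $\langle f(x),J(y-x)\rangle>0$, and (4) becomes

$$\langle f(x),J(y-x)\rangle>0\ \Longrightarrow\ \langle f(y),J(y-x)\rangle\ge0.\tag{6}$$

In a Hilbert space, this is the definition of quasimonotonicity.

If $X$ is smooth and $f$ is continuous, then $\mathrm{Sol}^d(C,f)\subset\mathrm{Sol}(C,f)$: test (2) at $x+t(y-x)$ and let $t\downarrow0$. For a continuous pseudocontraction $T:X\to X$, this and accretivity give

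$$\mathrm{Sol}^d(X,I-T)=\mathrm{Fix}(T).\tag{7}$$

A retraction $Q:X\to C$ is *sunny* if $Q(Qa+s(a-Qa))=Qa$ for all $a\in X$ and $s\ge0$. Metric projections in Hilbert spaces and truncations onto order intervals in $L^p$ are sunny and nonexpansive.

**Lemma 1** (see [14]). *In a smooth space, a retraction $Q:X\to C$ is sunny and nonexpansive if and only if*

$$\langle a-Qa,J(b-Qa)\rangle\le0,\qquad\forall a\in X,\ b\in C.\tag{8}$$

*In that case, for each $t>0$, $x\in\mathrm{Sol}(C,f)$ if and only if $x=Q(x-tf(x))$.*

**Lemma 2** (see [15]). *Let $K\subset X$ be closed, $F:K\to[0,\infty)$ continuous, $y\in K$ and $\eta>0$. There is $k\in K$ such that $F(k)\le F(y)$ and $F(k')\ge F(k)-\eta\|k'-k\|$ for all $k'\in K$.*

**Lemma 3** (see [16]). *For each ball in a uniformly convex space, there is a continuous strictly increasing function $\psi$ with $\psi(0)=0$ such that, for $a,b$ in that ball,*

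$$\Big\|\frac{a+b}2\Big\|^2\le\frac12\|a\|^2+\frac12\|b\|^2-\psi(\|a-b\|).\tag{9}$$

If $X$ is also smooth, (9) and the subgradient inequalities at $a$ and $b$ give

$$\langle a-b,Ja-Jb\rangle\ge2\psi(\|a-b\|).\tag{10}$$

In a uniformly smooth space, $J$ is uniformly continuous on bounded sets. Hence

$$\omega(t):=\sup\{\|J(a+b)-Ja\|:\|a\|\le1,\ \|b\|\le t\}$$

tends to $0$ as $t\downarrow0$. Also $\omega(t)\ge t$. From $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$ and the homogeneity of $J$, we get

$$\|a+b\|^2\le\|a\|^2+2\langle b,Ja\rangle+2\max\{1,\|a\|\}\,\|b\|\,\omega(\|b\|).\tag{11}$$

The following examples separate (4) from the classical settings. In the first two, $1<p<\infty$, $p\ne2$, and $\sigma(s)=|s|^{p-1}\operatorname{sgn}s$.

*Example 1.* On $\ell_p^2$, let $f(x)=(\sigma(x_2),-\sigma(x_1))$. For $x\ne y$,

$$\langle f(x),J(x-y)\rangle=\|x-y\|^{2-p}G(x,y),\qquad G(x,y)=\sigma(x_2(x_1-y_1))-\sigma(x_1(x_2-y_2)).$$

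The sign of $G$ is that of the antisymmetric expression $x_1y_2-x_2y_1$, so (6) holds.

However, no positive function $a$ makes $af$ accretive. Otherwise $a(x)G(x,y)+a(y)G(y,x)\ge0$ for all $x,y$. Since $G$ is invariant under quarter turns, averaging lets us assume the same of $a$. Taking $x=(1,0)$ and $y=(s,\pm1)$ with $s=\pm1$ gives $a(1,0)/a(1,1)=\sigma(s)-\sigma(s-1)$. Hence $1=2^{p-1}-1$, which is false.

*Example 2.* In $\ell_p^3$, the set $\{h:\langle(1,1,1),Jh\rangle\ge0\}$ equals $\{h:\sum_i\sigma(h_i)\ge0\}$. It contains $\pm(1,-1,0)$ and $\pm(1,0,-1)$, but only one of $\pm(1,-\frac12,-\frac12)$. So a single inequality in (2) can define a nonconvex set.

*Example 3.* Let $C=\{x\in c_0:0\le x_k\le1\text{ for all }k\}$ and

$$(Tx)_k=x_k+(1-x_k)\min\{1,x_1,\dots,x_{k-1}\}.$$

Then $T:C\to C$ is $2$-Lipschitz and $f=I-T$ has nonpositive coordinates. Examining a coordinate where $|x_k-y_k|=\|x-y\|$ proves (4). At the first index with $x_k<1/2$, we have $(Tx-x)_k\ge1/4$. Thus $\|x-Tx\|\ge1/4$ on $C$, and $x=(1-s)u+sTx$ has no solution for $u\in C$ and $3/4<s<1$. In contrast, a continuous pseudocontractive self-map of a bounded closed convex set always has approximate fixed points.

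## 3. Main Results

We begin with existence. Let $C$ be nonempty, weakly compact and convex, and let $f:C\to X$ be continuous and metrically quasimonotone. Assume one of the following conditions.

(B1): $Q$ is the identity of $X$, and $\lim_{h\downarrow0}h^{-1}d(x-hf(x),C)=0$ for all $x\in C$.

(B2): $X$ is smooth, and $Q$ is a sunny nonexpansive retraction of $X$ onto $C$.

In both cases $Q$ is nonexpansive, fixes $C$ pointwise, and satisfies the sunny identity.

**Theorem 1.** *Under these assumptions, if $C$ has normal structure, then $x=Q(x-f(x))$ for some $x\in C$. Thus $f$ has a zero under (B1), and $\mathrm{Sol}(C,f)\ne\emptyset$ under (B2).*

Call a nonempty closed convex set $K\subset C$ *invariant* if

$$\lim_{K\ni y\to x,\ h\downarrow0}\frac{d\big(Q(y-hf(x)),K\big)}h=0,\qquad\forall x\in K.\tag{12}$$

In such limits, $y=x$ is allowed.

The set $C$ is invariant. Under (B2) this is obvious. Under (B1), given $\varepsilon>0$, choose $s>0$ and $c\in C$ with $\|x-sf(x)-c\|\le\varepsilon s$. For $y\in C$ and $h\le s$, the point $y+\frac hs(c-y)\in C$ lies within $h(\varepsilon+\|x-y\|/s)$ of $y-hf(x)$.

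The proof of Theorem 1 uses three lemmas. The first turns (12) into an estimate that does not depend on $K$.

**Lemma 4.** *Let $K$ be invariant, $y\in K$, $w\in X$ and $t,\varepsilon>0$. Suppose that $\|f(k)-w\|\le\varepsilon$ for all $k\in K\cap B(y,2t\|w\|)$. Then $d(Q(y-tw),K)\le\varepsilon t$.*

*Proof.* Put $z=Q(y-tw)$, so that $\|z-y\|\le t\|w\|$. Given $\eta>0$, apply Lemma 2 to $F=\|\cdot-z\|$. The resulting point $k$ satisfies $\|k-y\|\le2t\|w\|$.

For $0<h<t$, let $k_h=k+\frac ht(y-k)\in K$. By (12), there is $k_h'\in K$ within $o(h)$ of $Q(k_h-hf(k))$. The sunny identity gives $z=Q\big(z+\frac ht(y-tw-z)\big)$. Since $Q$ is nonexpansive,

$$\|k_h'-z\|\le\Big(1-\frac ht\Big)\|k-z\|+\varepsilon h+o(h),\qquad\|k_h'-k\|\le(3\|w\|+\varepsilon)h+o(h).$$

Insert these bounds in $\|k_h'-z\|\ge\|k-z\|-\eta\|k_h'-k\|$, divide by $h$, and let $h\downarrow0$. We obtain $\|k-z\|\le\varepsilon t+\eta t(3\|w\|+\varepsilon)$. As $\eta$ is arbitrary, the lemma follows. □

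**Lemma 5.** *Let $x\in C$ and $\varepsilon>0$. For all $y\in C$ sufficiently close to $x$ and all sufficiently small $h>0$, there is $z\in C$ with $\|z-Q(y-hf(x))\|\le\varepsilon h$ that recedes from every $b\in C$ satisfying*

$$\|z-b\|>\|y-b\|+2\varepsilon h.\tag{13}$$

*Proof.* Under (B1), choose $z\in C$ within $\varepsilon h$ of $y-hf(x)$, using the invariance of $C$. Under (B2), take $z=Q(y-hf(x))$. In both cases $\|z-y\|\le h(\|f(x)\|+\varepsilon)$, so we may assume $\|f(z)-f(x)\|\le\varepsilon$. Let $b$ satisfy (13).

Under (B1), $\|z+hf(z)-y\|\le2\varepsilon h$, and so $\|z+hf(z)-b\|<\|z-b\|$.

Under (B2), put $j=J(z-b)/\|z-b\|$. By (8),

$$h\langle f(x),j\rangle\le\langle y-z,j\rangle\le\|y-b\|-\|z-b\|<-2\varepsilon h.$$

Hence $\langle f(z),j\rangle<0$, which means that $z$ recedes from $b$. □

**Lemma 6.** *Let $K$ be invariant, let $\varphi:X\to\mathbb R$ be convex and $1$-Lipschitz, and let $\varphi(k_0)<r$ for some $k_0\in K$. Suppose that*

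$$\limsup_{K\ni y\to x,\ h\downarrow0}\frac{\varphi(Q(y-hf(x)))-\varphi(y)}h\le0\tag{14}$$

*at every $x\in K$ with $\varphi(x)=r$. Then $K'=\{k\in K:\varphi(k)\le r\}$ is invariant.*

*Proof.* Fix $x\in K'$, and let $K'\ni y\to x$ and $h\downarrow0$. Choose $k\in K$ within $o(h)$ of $Q(y-hf(x))$. Then

$$s:=\frac{\max\{\varphi(k)-r,0\}}{r-\varphi(k_0)}=o(h).$$

This follows from (14) if $\varphi(x)=r$, and from continuity if $\varphi(x)<r$. By convexity, $(1-s)k+sk_0$ belongs to $K'$, and it lies within $o(h)$ of $k$. □

*Proof of Theorem 1.* First we find a minimal invariant set. Let $\{K_i\}$ be a chain of invariant sets. Its intersection $K_\infty$ is nonempty by weak compactness. Given $x\in K_\infty$ and $\varepsilon>0$, choose $r>0$ such that $\|f(k)-f(x)\|\le\varepsilon$ on $C\cap B(x,r)$.

If $y\in K_\infty$ and $\|y-x\|+2h\|f(x)\|\le r$, then Lemma 4 shows that every $K_i$ meets $B(Q(y-hf(x)),2\varepsilon h)$. By weak compactness, so does $K_\infty$. Thus $K_\infty$ is invariant, and Zorn's lemma yields a minimal invariant set $K$.

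Suppose that $D=\operatorname{diam}K>0$, and put

$$\rho(z)=\sup_{b\in K}\|z-b\|.$$

This function is convex and $1$-Lipschitz, and $\rho\ge D/2$. We claim that $\rho$ satisfies (14) at every $x\in K$.

Fix $\varepsilon>0$. Take $y\in K$, $h$ and $z$ as in Lemma 5, with $h$ so small that $\|z-y\|<D/2$. It suffices to prove

$$\rho(z)\le\rho(y)+2\varepsilon h,\tag{15}$$

because the quotient in (14) is then at most $3\varepsilon$.

Assume that (15) fails, and choose $r$ with $\rho(y)+2\varepsilon h<r<\rho(z)$. Then $K\cap B(z,r)$ is a proper subset of $K$, and $\|y-z\|<r$. We show that this subset is invariant, keeping $y,h,z$ fixed.

Let $a\in K$ satisfy $\|a-z\|=r$. Since $\|a-y\|\le\rho(y)$, inequality (13) holds for $b=a$, and hence for all $b\in C$ near $a$. So $z$ recedes from all these points. By (4), none of them recedes from $z$.

Now apply Lemma 5 at $a$, with any $\varepsilon'>0$. For $y'\in K$ near $a$ and small $h'$, the resulting point $z'$ is near $a$, so it does not recede from $z$. Therefore $\|z'-z\|\le\|y'-z\|+2\varepsilon'h'$, and

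$$\|Q(y'-h'f(a))-z\|\le\|y'-z\|+3\varepsilon'h'.$$

Thus $\varphi=\|\cdot-z\|$ satisfies (14) at $a$. By Lemma 6 with $k_0=y$, the set $K\cap B(z,r)$ is invariant. This contradicts minimality and proves (15).

By normal structure, there are $k_0\in K$ and $r$ with $\rho(k_0)<r<D$. The claim and Lemma 6 show that $\{k\in K:\rho(k)\le r\}$ is invariant. It therefore equals $K$, which gives the contradiction $D\le r$.

Hence $K=\{x\}$ for some $x$. Lemma 4, with $y=x$, $w=f(x)$, $t=1$ and arbitrary $\varepsilon$, gives $Q(x-f(x))=x$. □

If $T:C\to C$, then $f=I-T$ satisfies (B1) by convexity. This gives the announced extension of Kirk's theorem.

**Corollary 1.** *Let $C$ be a nonempty weakly compact convex set with normal structure. Every continuous $T:C\to C$ with $I-T$ metrically quasimonotone has a fixed point.*

*Remark 1.* Corollary 1 contains the fixed point theorems of [2–4] and their versions for continuous pseudocontractions. In a Hilbert space, case (B2) recovers the existence theorem of [9] for continuous single-valued operators on bounded sets, without the KKM lemma or Brouwer's theorem. Alspach's example [17] shows that normal structure cannot simply be deleted. We do not know whether reflexivity of $X$ can replace it, as it does for nonexpansive maps in [5].

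We turn to the common solution problem. Let $X$ be uniformly convex and uniformly smooth. Let $Q$ be a sunny nonexpansive retraction onto a closed convex set $C$, which may be unbounded and, to avoid a trivial case, has more than one point. We impose three conditions.

(C1): $f:X\to X$ is continuous and metrically quasimonotone.

(C2): $T:X\to X$ is continuous and pseudocontractive.

(C3): $\Gamma:=\mathrm{Sol}^d(C,f)\cap\mathrm{Fix}(T)\ne\emptyset$, and the set $E$ in (3) is finite.

Put

$$(f_1,C_1,Q_1,E_1)=(f,C,Q,E),\qquad(f_2,C_2,Q_2,E_2)=(I-T,X,I,\emptyset).$$

By (7), $\Gamma=\bigcap_i\mathrm{Sol}^d(C_i,f_i)$, and every zero of $f_i$ in $C_i\setminus E_i$ lies in $\mathrm{Sol}^d(C_i,f_i)$. Let $g_i=f_i/\|f_i\|$ where $f_i\ne0$, and $g_i=0$ elsewhere.

An *$N$-path of type $i$ from $x$* is a sequence $w_0,\dots,w_N\in C_i$ such that

$$\|w_0-Q_ix\|\le N^{-2},\qquad\big\|w_{k+1}-Q_i\big(w_k-N^{-1}g_i(w_k)\big)\big\|\le N^{-2}.\tag{16}$$

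All its points lie within distance $3$ of $Q_ix$. It is *regular* if $w_0,\dots,w_{N-1}\notin E_i$. Regular paths always exist, because $C$ has no isolated points.

**Algorithm 1.** Initialization: choose $u,u_0\in X$, numbers $\alpha_n\in(0,1)$ and positive integers $N_n$. Start with $n=0$.

*Step 1.* Compute an $N_n$-path of each type from $u_n$. For type 1, use the tolerance in (16) to avoid all points at which $f$ has already been found to vanish.

*Step 2.* Among the points of both paths, let $v_n$ be one farthest from $u_n$.

*Step 3.* Compute

$$m_n=\frac{u_n+v_n}2,\qquad u_{n+1}=\alpha_nu+(1-\alpha_n)m_n.\tag{17}$$

Increase $n$ by one and go to Step 1.

*Remark 2.* In Step 1, a small shift along a segment of $C$ avoids the finitely many known zeros. Each point of $E$ is evaluated at most once, so both paths are regular for all large $n$. Some such precaution is needed to reach $\Gamma$. For $f(t)=|t|$, $C=[-1,1]$ and $T=I$, we have $\Gamma=\{-1\}$, while the algorithm of [13] started at $0$ never moves.

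**Theorem 2.** *In this setting, assume (C1)–(C3), $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\omega(1/N_n)/\alpha_n\to0$. Then the sequence $\{u_n\}$ of Algorithm 1 converges strongly to a point $x^*\in\Gamma$ satisfying*

$$\langle u-x^*,J(z-x^*)\rangle\le0,\qquad\forall z\in\Gamma.\tag{18}$$

In $L^p$ one has $\omega(t)=O(t^{\min\{1,p-1\}})$ as $t\downarrow0$. So $N_n=n+1$ and $\alpha_n=1/\ln(n+3)$ are admissible for every $1<p<\infty$. The anchor in (17) is Halpern's [18]. Minimizing a mean of squared distances, as we do below, follows Reich [19] and Takahashi and Ueda [20].

A *mean* is a positive linear functional $\mu$ on $\ell_\infty$ that agrees with the limit on convergent sequences. For a bounded sequence $\{b_n\}\subset X$, define

$$\phi(y)=\mu\big(\|y-b_n\|^2\big),\qquad\langle a,\phi'(y)\rangle=2\mu\big(\langle a,J(y-b_n)\rangle\big).\tag{19}$$

Applying $\mu$ to (9) and (11) gives the corresponding inequalities for $\phi$ on bounded sets. The map $\phi'$ is continuous and bounded on bounded sets. The function $\phi$ is continuous, convex and coercive, so it has a minimizer, at which $\phi'$ vanishes.

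If $\phi\circ Q_i\le\phi$, then (11) and (16) give

$$\phi(w_{k+1})\le\phi(w_k)-\frac1N\langle g_i(w_k),\phi'(w_k)\rangle+\frac MN\,\omega(1/N)\tag{20}$$

for all $N$-paths of type $i$ in a fixed bounded set. Here and below, $M$ denotes a constant independent of $N$, $k$ and $n$.

Call a function of the form (19) a *Lyapunov function* if, for $i=1,2$,

$$\phi\circ Q_i\le\phi\ \text{ on }X,\qquad\langle f_i(y),\phi'(y)\rangle\ge0\ \text{ for }y\in C_i.$$

For example, $\|\cdot-z\|^2$ is a Lyapunov function for each $z\in\Gamma$. For a Lyapunov function, summing (20) shows that paths from points $x$ in a fixed bounded set satisfy

$$\phi(w_k)\le\phi(x)+M\omega(1/N),\qquad0\le k\le N.\tag{21}$$

The next lemma replaces the weak closedness assumption.

**Lemma 7.** *Given $i$, $y\in C_i$ and $\eta,R>0$, there is $\delta>0$ with the following property. If $\|x\|\le R$, $N>1/\delta$, and $B(x,\delta)$ contains a regular $N$-path of type $i$, then $\langle f_i(y),J(x-y)\rangle\le\eta$.*

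*Proof.* Suppose that $\langle f_i(y),J(x-y)\rangle>\eta$. The operator $f_i$ is continuous at $y$, and $J$ is uniformly continuous on bounded sets. So there is $r\in(0,1)$, independent of $x$, such that

$$\langle f_i(y'),J(w-y')\rangle>0,\qquad\forall y'\in B(y,r),\ w\in B(x,r).$$

Take $\delta\le r$ and $k<N$. The choice $y'=y$ shows that $w_k\notin\mathrm{Sol}^d(C_i,f_i)$. By regularity, $\|g_i(w_k)\|=1$.

Next choose $y'=y+rg_i(w_k)$. By (6), $\langle g_i(w_k),J(w_k-y')\rangle\ge0$, and (10) yields

$$\langle g_i(w_k),J(w_k-y)\rangle\ge\gamma:=2\psi(r)/r>0.$$

Summing (20) for $\phi=\|\cdot-y\|^2$, we obtain

$$2\gamma\le\|w_0-y\|^2-\|w_N-y\|^2+M\omega(1/N)\le M\delta+M\omega(\delta).$$

The constants do not depend on $x$ or $\delta$, so this is impossible for small $\delta$. □

**Lemma 8.** *Every minimizer of a Lyapunov function belongs to $\Gamma$.*

*Proof.* Let $x$ minimize $\phi$, and take regular $N$-paths of type $i$ from $x$. By (9) and (21),

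$$\phi(x)\le\phi\Big(\frac{x+w_k}2\Big)\le\phi(x)+M\omega(1/N)-\psi(\|w_k-x\|).$$

Hence $\max_k\|w_k-x\|\to0$ as $N\to\infty$. It follows that $x\in C_i$, and Lemma 7 gives $x\in\mathrm{Sol}^d(C_i,f_i)$. □

*Proof of Theorem 2.* We first prove boundedness. Fix $z\in\Gamma$ and put $R_n=\max\{1,\|u_n-z\|\}$. Both paths from $u_n$ lie in $B(z,4R_n)$. By (2) and (11), each exact step increases the squared distance to $z$ by at most $8R_nN_n^{-1}\omega(1/N_n)$. Each of the $N_n+1$ perturbations adds at most $8R_nN_n^{-2}$. Therefore

$$\|v_n-z\|^2\le R_n^2+24R_n\,\omega(1/N_n).$$

For large $n$, this gives $\|v_n-z\|\le R_n+\alpha_n$. By (17), $R_{n+1}\le\max\{R_n,\|u-z\|+1\}$. Thus the iterates and paths are bounded.

Put $\delta_n=\|v_n-u_n\|$. For every Lyapunov function $\phi$, inequalities (9), (11) and (21) give

$$\phi(u_{n+1})\le\phi(u_n)-\psi(\delta_n)+\alpha_n\langle u-m_n,\phi'(m_n)\rangle+o(\alpha_n).\tag{22}$$

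Next, let $\mu$ be any mean with $\mu(\delta_n)=0$. We show that

$$\phi_\mu(y):=\mu\big(\|y-m_n\|^2\big)$$

is a Lyapunov function. Both paths from $u_n$ lie in $B(m_n,2\delta_n)$. Hence $d(m_n,C_i)\le2\delta_n$ and $\|Q_iy-m_n\|\le\|y-m_n\|+4\delta_n$, so $\phi_\mu\circ Q_i\le\phi_\mu$. For $y\in C_i$ and $\eta>0$, Lemma 7 and boundedness provide $M$ such that

$$\langle f_i(y),J(m_n-y)\rangle\le\eta+M\delta_n$$

for all large $n$. Applying $\mu$ and letting $\eta\downarrow0$ gives $\langle f_i(y),\phi_\mu'(y)\rangle\ge0$, as required.

We now identify the limit. Let $s_l=\sum_{n\le l}\alpha_n$. Fix a free ultrafilter $\mathcal U$ and define the mean

$$\nu(c_n)=\lim_{l\to\mathcal U}\frac1{s_l}\sum_{n\le l}\alpha_nc_n.$$

Summing (22) and dividing by $s_l$ gives

$$\nu\big(\langle u-m_n,\phi'(m_n)\rangle\big)\ge0\tag{23}$$

for every Lyapunov function $\phi$.

For $\phi=\|\cdot-z\|^2$, the same sum gives $\sum_{n\le l}\psi(\delta_n)=O(s_l)$. Since $\alpha_n\to0$, it follows that $\nu(\psi(\delta_n))=0$, and hence $\nu(\delta_n)=0$. So $\phi_\nu$ is a Lyapunov function. By Lemma 8, it has a minimizer $x^*\in\Gamma$.

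Applying (23) to $\|\cdot-x^*\|^2$, we find

$$\nu\big(\|m_n-x^*\|^2\big)\le\nu\big(\langle u-x^*,J(m_n-x^*)\rangle\big)=-\tfrac12\langle u-x^*,\phi_\nu'(x^*)\rangle=0.$$

By continuity and boundedness, we may therefore replace $m_n$ by $x^*$ in (23):

$$\langle u-x^*,\phi'(x^*)\rangle\ge0\quad\text{for every Lyapunov function }\phi.\tag{24}$$

In particular, (18) holds.

Finally, put $a_n=\|u_n-x^*\|^2$ and fix $\eta>0$. We claim that, for all large $n$,

$$a_n\ge\eta\ \Longrightarrow\ a_{n+1}\le a_n-\eta\alpha_n.\tag{25}$$

Otherwise, let $\mu$ be the limit along a free ultrafilter containing the set of exceptions. On that set, (22) gives

$$\frac{\psi(\delta_n)}{\alpha_n}-\eta\le2\langle u-x^*,J(m_n-x^*)\rangle-2\|m_n-x^*\|^2+o(1).$$

The right side is bounded, so $\mu(\delta_n)=0$. Hence $\phi_\mu$ is a Lyapunov function and $\mu(\|m_n-x^*\|^2)=\mu(a_n)\ge\eta$. Passing to the limit and using (24), we get

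$$-\eta\le-\langle u-x^*,\phi_\mu'(x^*)\rangle-2\eta\le-2\eta.$$

This contradiction proves (25).

Since $\sum_n\alpha_n=\infty$, (25) forces $a_n<\eta$ infinitely often. Also $a_{n+1}\le a_n+M\alpha_n$ by (22). Together with (25), these facts give $\limsup_na_n\le\eta$. As $\eta$ is arbitrary, $u_n\to x^*$. □

When $C$ is bounded and $E$ is empty, Theorem 1 makes the existence assumption unnecessary for the variational inequality alone.

**Corollary 2.** *Let $X$, $C$ and the parameters be as in Theorem 2. Assume (C1), that $C$ is bounded, and that $E=\emptyset$. Then $\mathrm{Sol}(C,f)=\mathrm{Sol}^d(C,f)\ne\emptyset$, and Algorithm 1 with $T=I$ converges strongly to a point of this set.*

*Proof.* By Theorem 1, $\mathrm{Sol}(C,f)\ne\emptyset$. For any solution $x$, Lemma 1 shows that the constant sequence $w_k=x$ is a regular $N$-path for every $N$. By Lemma 7, whose proof does not use $\Gamma\ne\emptyset$, $x$ is a dual solution. The reverse inclusion was noted in Section 2. Now apply Theorem 2. □

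The condition $E=\emptyset$ holds if $f$ has no zero in $C$. It also holds in the pseudomonotone case, where (6) is valid with "$\ge0$" in its premise.

Our last result is quantitative. It uses neither smoothness, nor a retraction, nor a dual solution. Suppose that, for some $q\ge2$ and $c>0$,

$$\Big\|\frac{a+b}2\Big\|^q+c\Big\|\frac{a-b}2\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2,\qquad\forall a,b\in X.\tag{26}$$

In $L^p$, $1<p<\infty$, this holds with $q=\max\{2,p\}$ and $c=\min\{1,p-1\}$ (see [21]).

Let $C$ be nonempty, closed and convex with finite diameter $D$, and let $T:C\to C$ be $L$-Lipschitz with $L\ge1$. The following algorithm repeats the inner step of Ishikawa's iteration [22].

**Algorithm 2.** Initialization: choose $u_0\in C$, put $\beta=1/(2L)$, and start with $n=1$.

*Step 1.* Let $\ell_n=\lceil2\log_2(n+1)\rceil$. Compute

$$y_0=u_{n-1},\qquad y_{k+1}=(1-\beta)u_{n-1}+\beta Ty_k\quad(0\le k<\ell_n).$$

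*Step 2.* Put $u_n=y_{\ell_n}$, increase $n$ by one, and go to Step 1.

**Theorem 3.** *In this setting, if $I-T$ is metrically quasimonotone, then Algorithm 2 satisfies*

$$\sum_{n=1}^\infty\|u_n-Tu_n\|^q\le\frac qc\,(8LD)^q.\tag{27}$$

*In particular, $\|u_n-Tu_n\|\to0$, and $O(N\log N)$ evaluations of $T$ give*

$$\min_{1\le n\le N}\|u_n-Tu_n\|\le8LD\Big(\frac q{cN}\Big)^{1/q}.$$

*Proof.* We use a two-index recursion in the spirit of Crandall and Liggett [23], with a choice of index in place of their average.

Put $f=I-T$ and $\lambda=\beta/(1-\beta)\in[1/(2L),1]$. The map iterated in Step 1 is a $\frac12$-contraction, so $\|y_{\ell_n+1}-y_{\ell_n}\|\le2^{-\ell_n}\beta D$. Dividing by $1-\beta$ gives

$$\|u_n+\lambda f(u_n)-u_{n-1}\|\le D(n+1)^{-2}.\tag{28}$$

If $\|a+b/2\|\ge\|a\|$, then (26), applied to $a$ and $a+b$, gives

$$\|a\|^q+\kappa\|b\|^q\le\|a+b\|^q,\qquad\kappa=2^{1-q}c.$$

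Suppose that $i\ge1$ and $u_i$ does not recede from $u_j$. Taking $a=u_i-u_j$ and $b=\lambda f(u_i)$, and using (28), we obtain

$$\|u_i-u_j\|^q+\kappa\lambda^q\|f(u_i)\|^q\le\|u_{i-1}-u_j\|^q+q2^{q-1}D^q(i+1)^{-2}.\tag{29}$$

Start from the pair of indices $(N,N)$. While both are positive, (4) ensures that one of the two corresponding points does not recede from the other. Lower its index by one and record (29). Stop when an index reaches $0$.

That index has passed through all of $N,\dots,1$, and each value has been lowered at most twice. Adding the recorded inequalities, the distances telescope, and we get

$$\kappa\lambda^q\sum_{n=1}^N\|f(u_n)\|^q\le D^q+q2^qD^q\sum_{n\ge1}(n+1)^{-2}\le q2^{q+1}D^q.$$

Since $\lambda\ge1/(2L)$, letting $N\to\infty$ proves (27). □

*Remark 3.* Theorem 3 needs some geometric hypothesis. In Example 3, all its assumptions except (26) hold, yet every point has residual at least $1/4$.
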